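# Tight Parameterized Approximation for Matroid Sum of Radii and Faster Algorithms for Its Special Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum of Radii (SoR) asks for $k$ balls of least total radius that cover a metric space on $n$ points. Chen, Xu, Xu, and Zhang (2024) gave fixed-parameter tractable (fpt) algorithms with ratio $2+\varepsilon$ for SoR and $3+\varepsilon$ for its fair and matroid variants. We determine the optimal fpt ratio of the matroid variant, the most general of the three. A deterministic algorithm achieves $2-1/(60\sqrt{k})$. Unconditionally, no algorithm making $f(k)n^{O(1)}$ independence queries achieves $2-\omega(1)/\sqrt{k}$. For SoR, the fair variant, and all linear matroids, we obtain ratio $1+3/(t+2)+\varepsilon$ in time $k^{O(k)}n^t$, for every fixed integer $t\ge1$ and fixed $\varepsilon>0$. In particular, quadratic dependence on $n$ suffices for ratio $7/4+\varepsilon$.

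## Introduction

Center-based clustering summarizes a dataset by a few representatives. The $k$-center objective judges a summary by its widest cluster, while $k$-median charges for every point. Sum of Radii lies between them and charges each cluster its own radius.

The polynomial-time ratio for SoR fell from $3.504$ (Charikar and Panigrahy 2004) to $3.389$ (Friggstad and Jamshidian 2022) and then to $3+\varepsilon$ (Buchem et al. 2024). Gibson et al. (2010) gave a quasi-polynomial approximation scheme. In fpt time, meaning $f(k)n^{O(1)}$, ratio $2+\varepsilon$ was obtained by Bandyapadhyay, Lochet, and Saurabh (2023) and by Chen et al. (2024). Grandoni, Gupta, and Yadav (2026a,b) then found an fpt approximation scheme and a randomized polynomial-time scheme. Feng et al. (2027) gave a deterministic scheme with running time $n^{O(\log(1/\varepsilon))}$.

These schemes place no restriction on which $k$ points may serve together as centers, and their running times have large exponents. This paper asks what is possible when the centers are constrained, and what is possible with a small exponent.

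### Related Work

For centers that must be independent in a matroid, Inamdar and Varadarajan (2020) gave an fpt $(9+\varepsilon)$-approximation. Chen et al. (2024) improved it to $3+\varepsilon$, both for matroids and for fairness quotas. These are the best published ratios we know in general metrics. For quotas, Gadekar (2026) extended the ratio $3+\varepsilon$ to outliers, and Banerjee et al. (2025) gave an approximation scheme in doubling metrics.

The closest techniques are those of Grandoni, Gupta, and Yadav (2026a). They cut an instance along spheres that avoid all optimal clusters. This gives ratio $2+\varepsilon$ under mergeable constraints, which are imposed on each cluster separately. A matroid couples different clusters, but their cuts adapt to it readily, and our Lemmas 1 and 2 are such adaptations. Their scheme for SoR also uses a principle that we follow: either merge many balls cheaply or guess a large one.

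### Problems and Our Contributions

Let $(X,d)$ be a metric space on $n$ points, and let $B(c,r)=\{x\in X:d(c,x)\le r\}$. The cost of a set of balls is the sum of their radii. For $Y\subseteq X$, write $\mathrm{ecc}_Y(c)=\max_{y\in Y}d(c,y)$.

**Definition 1.** *(Matroid Sum of Radii) Let $\mathcal M$ be a matroid of rank $k\ge1$ on $X$, given by an independence oracle. A* cover *of $Y\subseteq X$ is a set of balls whose union contains $Y$ and whose centers are distinct, lie in $Y$, and form an independent set. MatSoR asks for a cover of $X$ of minimum cost, denoted* OPT.

**Definition 2.** *(Sum of Radii and Fair Sum of Radii) SoR is the case in which all sets of at most $k$ points are independent. In FairSoR, $X$ is partitioned into groups $X_j$ with quotas $k_j\le|X_j|$ summing to $k$. A set is independent if it has at most $k_j$ points in each $X_j$.*

Requiring exactly $k$ centers, or exact quotas, changes nothing, because balls of radius zero extend the centers to a basis.

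| Problem | Earlier results | Our results |
|---|---|---|
| SoR | $2+\varepsilon$ in $k^{O(k)}n^3$; $1+\varepsilon$ in $n^{O(\log(1/\varepsilon))}$ | $1+\frac3{t+2}+\varepsilon$ in $k^{O(k)}n^t$ |
| FairSoR | $3+\varepsilon$ in $k^{O(k)}n^3$ | $1+\frac3{t+2}+\varepsilon$ in $k^{O(k)}n^t$ |
| MatSoR, linear matroids | fpt $3+\varepsilon$ | $1+\frac3{t+2}+\varepsilon$ in $k^{O(k)}n^t$ |
| MatSoR | fpt $3+\varepsilon$ | fpt $2-\Theta(1/\sqrt k)$, tight |

Table 1: Ratios and running times for fixed $t$ and $\varepsilon$. The earlier scheme is due to Feng et al. (2027), and the other earlier entries to Chen et al. (2024).

**Our Results.** Our main result is that the optimal fpt ratio for MatSoR is $2-\Theta(1/\sqrt k)$. Theorem 3 gives the algorithm. Theorem 4 gives the lower bound, which uses no complexity assumption and allows randomization. For explicitly described matroids, every constant ratio below 2 is W[1]-hard (Theorem 5). Thus the approximation schemes for SoR cannot extend to all matroids.

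Linear matroids do admit a scheme (Theorems 1 and 2). For SoR and FairSoR it has ratio $7/4+\varepsilon$ in time $k^{O(k)}n^2$, and $8/5+\varepsilon$ within the time $k^{O(k)}n^3$ of Chen et al. For plain SoR, the gain concerns small exponents only: the scheme of Feng et al. is faster as the ratio approaches 1. All our algorithms are deterministic.

Throughout, $0<\varepsilon\le1$. Distance lookups, oracle calls, and arithmetic operations take unit time. *The basis of $Y$* means the maximal independent subset of $Y$ found greedily in a fixed order. We use the following fact.

(E) If $c\in Y$, $D\cap Y=\emptyset$, and $D+c$ is independent, then $D+q$ is independent for some $q$ in the basis of $Y$.

Otherwise $D$ would span that basis, and hence $c$. An *independent transversal* of a partition is an independent set with one point from each part. By (E), it suffices to look for one within the bases of the parts. Matroid intersection (Schrijver 2003) therefore finds one, if it exists, in time $k^{O(1)}n$.

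## Sum of Radii

This section develops the tools for all three problems, so its lemmas are stated for a matroid $\mathcal M$. We begin with a fast estimate of OPT.

**Algorithm 1: Cutting at wide gaps**

Set $w=\lceil6/\varepsilon\rceil$. Run the following procedure on $\mathcal P=\{X\}$, and output the cheapest recorded cover.

1. If $\mathcal P$ has no independent transversal, return. Otherwise find one, $(q_Y)_{Y\in\mathcal P}$.
2. Record the cover $\{B(q_Y,\mathrm{ecc}_Y(q_Y)):Y\in\mathcal P\}$, and let $L$ be its cost. If $L=0$, return.
3. For $x\in Y\in\mathcal P$, let $h(x)$ be $d(q_Y,x)$ rounded up to a multiple of $\lambda=\varepsilon L/(6k)$. A *gap* of $Y$ is an interval between consecutive distinct values of $h$ on $Y$. Rank the gaps of all parts together, longest first.
4. For each $1\le a\le k-|\mathcal P|$ and each choice of $a$ gaps among the first $aw$, cut the parts at those gaps and recurse.

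**Lemma 1.** *Algorithm 1 is a $(2+\varepsilon)$-approximation for MatSoR and takes $(2/\varepsilon)^{O(k)}n$ time.*

*Proof.* Fix an optimal cover. Form clusters by assigning each point to a ball containing it, with each center assigned to its own ball. Call a partition clean if it splits no cluster. A clean partition has at most $k$ parts, and the optimal centers supply an independent transversal. It suffices to show that a call on a clean partition with $L>(2+\varepsilon)\mathrm{OPT}$ makes a call on a strictly finer clean partition.

Call a gap free if cutting there splits no cluster. The values of $h$ on a cluster of radius $r$ span at most $2r+\lambda$. Hence the non-free gaps have total length at most
$$2\,\mathrm{OPT}+k\lambda<\Big(\frac2{2+\varepsilon}+\frac\varepsilon6\Big)L\le\Big(1-\frac\varepsilon6\Big)L.$$
All gaps together have length $L'\ge L$, so the free gaps have total length more than $L'/w$.

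Suppose that, for every $a$, the $a$-th free gap has rank greater than $aw$. Its length is then at most the average length of the gaps ranked $(a-1)w+1,\dots,aw$. Summing over $a$ bounds the free length by $L'/w$, a contradiction. So for some $a\ge1$ there are $a$ free gaps among the first $aw$. Cutting at them gives a clean partition with $|\mathcal P|+a\le k$ parts, which step 4 tries.

Let $T(b)$ bound the number of calls when $k-|\mathcal P|=b$. Since $\binom{aw}{a}\le(ew)^a$, we have $T(b)\le1+\sum_{a=1}^b(ew)^aT(b-a)$. By induction, $T(b)\le(3ew)^b$. Each call takes $(2k/\varepsilon)^{O(1)}n$ time. □

Lemma 1 with accuracy 1 gives a cover of cost $\mathrm{APX}\le3\,\mathrm{OPT}$. We may assume $\mathrm{APX}>0$. Set
$$\eta=\frac{\varepsilon\,\mathrm{APX}}{9k},\qquad N=\lceil10k/\varepsilon\rceil.$$
Among the covers of $X$ whose radii are positive multiples of $\eta$, fix a cheapest one, breaking ties in favor of fewer balls. Call its balls $B_i=B(c_i,r_i)$ the *reference balls*. Rounding up an optimal cover shows that
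$$\sum_ir_i\le\mathrm{OPT}+k\eta\le N\eta,\qquad k\eta\le\varepsilon\,\mathrm{OPT}/3.\tag{1}$$
Call distinct indices $i,j$ *near* if $d(c_i,c_j)\le4\max(r_i,r_j)$. The next observation uses merging arguments familiar from Gibson et al. (2010) and Grandoni, Gupta, and Yadav (2026a).

**Observation 1.** *No reference ball contains the center of another, and there are at most $4N$ unordered near pairs.*

*Proof.* If $c_j\in B_i$ with $j\neq i$, then $B(c_i,r_i+r_j)$ replaces both balls at the same cost, contrary to the tie-breaking rule.

Next, fix $i$, and let $J$ contain the indices $j$ near $i$ with $r_j\le r_i$. The ball $B(c_i,5r_i)$ contains $B_i$ and every $B_j$ with $j\in J$. Minimality gives $\eta|J|\le\sum_{j\in J}r_j\le4r_i$. Sum over $i$ and apply (1). □

For $Y\subseteq X$, let $O(Y)$ be the set of reference centers in $Y$. Let $s(Y)$ and $\rho(Y)$ be the sum and the maximum of their radii. Call $Y$ a *piece* if the reference balls centered in $Y$ cover it. The set $X$ is a piece, and there are at most $k$ disjoint nonempty pieces. By Observation 1, if $Y$ is a piece and $c_i\in Y$, then $Y\setminus B_i$ is a piece with centers $O(Y)-c_i$.

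A *sphere cut* of $Y$ about $q\in Y$ splits it into nonempty sets $Y\cap B(q,\theta)$ and $Y\setminus B(q,\theta)$, where $\theta\in\{0,\eta,\dots,2N\eta\}$.

**Lemma 2.** *If $Y$ is a piece, $q\in Y$, and $\mathrm{ecc}_Y(q)>2s(Y)$, then some sphere cut about $q$ splits $Y$ into two pieces.*

*Proof.* There are $2s(Y)/\eta+1$ multiples of $\eta$ in $[0,2s(Y)]$, and each leaves both sides nonempty. For $c_i\in Y$, the thresholds that split $B_i\cap Y$ form a half-open interval of length at most $2r_i$. This interval contains at most $2r_i/\eta$ multiples of $\eta$. Some threshold therefore splits none of these sets, and both of its sides are pieces. □

The next lemma replaces the factor 2 by an additive error that depends on the largest radius. Its proof starts from the doubled balls of Chen et al. (2024) and shrinks them repeatedly.

**Lemma 3.** *Given a nonempty $Y\subseteq X$, we can list $N^{O(N)}$ partitions of $Y$, each with at most $k$ parts, in time $N^{O(N)}n$. If $Y$ is a piece, then in some listed partition every part $Y'$ is a piece and has a center $c\in O(Y')$ with*
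$$\mathrm{ecc}_{Y'}(c)\le s(Y')+3\rho(Y')+\eta.$$

*Proof.* Let $Y$ be a piece. We first describe a process that knows the reference balls, and then enumerate its possible runs. Put $K=\{i:c_i\in Y\}$, $C_i=B_i\cap Y$, and $\delta=\eta/k$.

The process opens indices of $K$ one at a time. An open index $i$ has an *anchor* $p_i\in C_i$ and a *zone* $Z_i$ satisfying
$$C_i\subseteq Z_i\subseteq Y\cap B(p_i,2r_i).$$
An open index $i$ *touches* $j\in K\setminus\{i\}$ if $Z_i\cap C_j\ne\emptyset$. Here $j$ need not be open. Apply the following moves while either is possible.

* **Open.** If the zones do not cover $Y$, let $p$ be the first uncovered point. It lies in some $C_i$, and this $i$ is not yet open. Set $p_i=p$ and $Z_i=Y\cap B(p,2r_i)$.
* **Shrink.** Suppose $i$ touches $j$, and some anchor $p$ satisfies $|d(p,c_i)-d(p,c_j)|>r_i+r_j+\delta$. Choose an integer $b$ such that $a=d(p,p_i)+b\delta$ is within $\delta/2$ of $d(p,c_i)$. Delete from $Z_i$ every $x$ with $|d(p,x)-a|>r_i+\delta/2$.

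By the triangle inequality, shrinking keeps all of $C_i$ and removes all of $C_j$ from $Z_i$. So $i$ never touches $j$ again. Moreover, if $i$ touches $j$, then $d(c_i,c_j)\le3r_i+r_j$, so the pair is near. By Observation 1, the process ends within $k+8N\le9N$ moves.

At the end, join two indices of $K$ if either touches the other. Every point of $Y$ lies in some zone and in some $C_j$. If it lies in $Z_i\cap C_j$, then $i$ and $j$ are equal or adjacent. Thus all indices whose zone or set $C_j$ contains a given point belong to one component. Taking the union of the zones in each component therefore partitions $Y$. The part $Y'$ of a component $K'$ equals $\bigcup_{j\in K'}C_j$, and it is a piece whose centers are indexed by $K'$.

Take a spanning tree of $K'$ with vertex weights $r_j$. Let $v$ be a weighted centroid, so each component left by deleting $v$ weighs at most $s(Y')/2$. For an open $i\in K'$, let $v=u_0,\dots,u_l=i$ be the tree path. Since no shrink move applies,
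$$d(p_i,c_v)\le r_i+\sum_{j=1}^l(r_{u_{j-1}}+r_{u_j}+\delta)=r_v+2\sum_{j=1}^lr_{u_j}+l\delta\le\rho(Y')+s(Y')+\eta.$$
Every point of $Y'$ is within $2\rho(Y')$ of such an anchor $p_i$. So $c_v$ is the required center.

An open move is determined by the integer $r_i/\eta\le N$. A shrink move is determined by an existing zone, an existing anchor, and an integer $|b|\le kN+1$. Each move thus has $N^{O(1)}$ possible descriptions and can be executed from its description in time $O(kn)$. Enumerate all sequences of at most $9N$ descriptions that create at most $k$ zones, and all groupings of these zones. List the groupings whose unions partition $Y$. □

We now cover each part either by one ball, or by a guessed ball and a recursive call. The parts compete for centers, so we keep several covers of each.

A cover of $Y$ *fits* $D\subseteq X\setminus Y$ if its centers together with $D$ are independent. To *prune* a list of covers of $Y$ is to keep at most $2^k$ of them so that, for every $D$, the least cost of a cover fitting $D$ is unchanged. For SoR, it suffices to keep a cheapest cover of each size.

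**Algorithm 2: Merge or recurse, $\mathrm{Cover}(Y,t)$**

1. If $Y=\emptyset$, return the list containing the empty cover.
2. If $t=1$, list all partitions obtained from $\{Y\}$ by at most $k-1$ sphere cuts, each about a point in the basis of the part being cut. If $t\ge2$, use the list of Lemma 3.
3. For each listed partition $Y_1,\dots,Y_m$, let $\mathcal R$ contain the empty cover. Then, for $j=1,\dots,m$:
   * If $t=1$, let $\mathcal L_j$ contain $\{B(q,\mathrm{ecc}_{Y_j}(q))\}$ for each $q$ in the basis of $Y_j$.
   * If $t\ge2$, let $\mathcal L_j$ contain $\{B(c,\mathrm{ecc}_{Y_j}(c))\}$ for each $c\in Y_j$. Also include $\{B(c,r)\}\cup\mathcal B$ for all $c\in Y_j$, $r\in\{\eta,2\eta,\dots,N\eta\}$, and $\mathcal B\in\mathrm{Cover}(Y_j\setminus B(c,r),t-1)$.
   * Form all unions of a member of $\mathcal R$ and a member of $\mathcal L_j$ that have independent centers. Prune them as covers of $Y_1\cup\dots\cup Y_j$ to obtain the new $\mathcal R$.
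4. Pool the final lists $\mathcal R$, prune, and return.

**Lemma 4.** *Suppose pruning is available, and let $\alpha_t=1+3/(t+2)$. If $Y$ is a piece, $D\subseteq X\setminus Y$, and $D\cup O(Y)$ is independent, then $\mathrm{Cover}(Y,t)$ contains a cover that fits $D$ and costs at most $\alpha_ts(Y)+\eta|O(Y)|$.*

*Proof.* We use induction on $t$ and assume $Y\neq\emptyset$. We first find a listed partition into pieces with the following property. Whenever $D'\subseteq X\setminus Y_j$ and $D'\cup O(Y_j)$ is independent, some cover in $\mathcal L_j$ fits $D'$ and costs at most $\alpha_ts(Y_j)+\eta|O(Y_j)|$.

For $t=1$, apply Lemma 2 until every point in the basis of each part $Y_j$ has eccentricity at most $2s(Y_j)$ in that part. This takes at most $k-1$ cuts. The property follows from (E) and $\alpha_1=2$.

For $t\ge2$, take the partition promised by Lemma 3, and write $s=s(Y_j)$ and $\rho=\rho(Y_j)$. If $\rho\le s/(t+2)$, a single ball at a reference center costs at most $\alpha_ts+\eta$. Otherwise let $B_i$ be a largest reference ball centered in $Y_j$. Apply induction to $Y_j\setminus B_i$ and $D'+c_i$. Adding $B_i$ gives cost at most
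$$\rho+\alpha_{t-1}(s-\rho)+\eta|O(Y_j)|=s+\frac{3(s-\rho)}{t+1}+\eta|O(Y_j)|\le\alpha_ts+\eta|O(Y_j)|.$$

We claim that after round $j$, the list $\mathcal R$ has a cover that fits $D\cup\bigcup_{l>j}O(Y_l)$ and costs at most the sum of the first $j$ bounds. This holds for $j=0$. Given such a cover for $j-1$, with center set $C$, apply the property to $D'=D\cup C\cup\bigcup_{l>j}O(Y_l)$. The union of the two covers satisfies the claim for $j$, and pruning preserves it. The case $j=m$ proves the lemma. □

**Theorem 1.** *For every integer $t\ge1$, SoR has a deterministic $(1+\frac3{t+2}+\varepsilon)$-approximation with running time $(2k/\varepsilon)^{O(tk/\varepsilon)}n^t$.*

*Proof.* Output the cheapest member of $\mathrm{Cover}(X,t)$. By Lemma 4 with $D=\emptyset$ and by (1), it costs at most $\alpha_t\mathrm{OPT}+3k\eta\le(\alpha_t+\varepsilon)\mathrm{OPT}$.

Pruning takes at most $2^{O(k)}$ time per cover. The running times therefore satisfy $T_1=N^{O(k)}n$ and $T_t\le N^{O(N)}(n^2+nT_{t-1})$. Hence $T_t=N^{O(tN)}n^t$. □

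## Fair Sum of Radii

Only the pruning step above depends on the matroid. We now implement it for every *linear* matroid, given by a $k\times n$ matrix over a field, with one column per point.

**Observation 2.** *The matroid of a FairSoR instance is linear.*

*Proof.* Assign distinct elements $a_x$ of a sufficiently large field to the points, and reserve $k_j$ rows for group $X_j$. The column of $x\in X_j$ has entries $1,a_x,\dots,a_x^{k_j-1}$ in these rows and zeros elsewhere. By the Vandermonde determinant, a set of columns is independent exactly when it respects the quotas. □

The next lemma is the known construction of representative families (Lovász 1977; Marx 2009; Fomin et al. 2016). We include its short proof.

**Lemma 5.** *For a linear matroid, a list of covers can be pruned in $2^{O(k)}$ time per cover.*

*Proof.* Treat each size $a$ separately. Associate with a center set $C$ of size $a$ the vector of the $\binom ka$ maximal minors of its columns. Scan the list while maintaining a minimum-cost basis of these vectors. Over all sizes, at most $2^k$ covers are kept. Every listed vector is a linear combination of kept vectors of no greater cost.

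Suppose the cover with centers $C$ fits $D$. Extend $C\cup D$ to a basis $C\cup D'$ of $\mathcal M$, where $D\subseteq D'$ and $C\cap D'=\emptyset$. By Laplace expansion, the nonzero determinant $\det[C\mid D']$ is a linear function of the vector of $C$. So $\det[C'\mid D']\ne0$ for some kept center set $C'$ whose cover is no more expensive. That cover fits $D$. □

**Theorem 2.** *For every integer $t\ge1$, FairSoR and MatSoR on linear matroids have a deterministic $(1+\frac3{t+2}+\varepsilon)$-approximation with running time $(2k/\varepsilon)^{O(tk/\varepsilon)}n^t$.*

*Proof.* Use Observation 2 and Lemma 5 in the proof of Theorem 1. □

## Matroid Sum of Radii

Pruning is unavailable for general matroids. Instead, we start with one ball per part and improve some parts greedily. The main task is to bound how many later improvements a single improvement can prevent. In this section, set $\varepsilon=1/(40k)$, so that $N=400k^2$.

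**Lemma 6.** *In time $2^{O(k^3\log k)}n^{O(1)}$ we can list partitions of $X$, one of which consists of pieces $Y$ such that (i) $Y$ has diameter at most $2s(Y)$, and (ii) some $c\in O(Y)$ has $\mathrm{ecc}_Y(c)\le s(Y)+4\rho(Y)$.*

*Proof.* Starting from $\{X\}$, try all sequences of at most $k-1$ operations that keep at most $k$ parts. An operation either makes a sphere cut of a part about a fixed endpoint of its diameter, or replaces a part by a partition from Lemma 3. There are $N^{O(kN)}$ such sequences.

A piece violating (i) can be split into two pieces by Lemma 2. For a piece violating (ii), the partition promised by Lemma 3 has at least two parts, because $\eta\le\rho(Y)$. There are at most $k$ disjoint nonempty pieces, so some sequence ends with no violation. □

Fix this partition $Y_1,\dots,Y_m$. Write $O_j=O(Y_j)$, $s_j=s(Y_j)$, $\rho_j=\rho(Y_j)$, and $\kappa_j=|O_j|$. Call part $j$ *easy* if some $c\in O_j$ has $\mathrm{ecc}_{Y_j}(c)\le1.8s_j$, and *hard* otherwise. We guess every $s_j$ and $\kappa_j$, and which parts are hard. There are $N^{O(k)}$ possibilities.

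**Observation 3.** *A hard part has $\kappa_j\ge2$ and $\rho_j>s_j/5$.*

*Proof.* If $\kappa_j=1$, the only center has eccentricity at most $s_j$. If $\rho_j\le s_j/5$, then (ii) makes the part easy. □

Let $A_j=\{y\in Y_j:\mathrm{ecc}_{Y_j}(y)\le1.8s_j\}$ for easy parts, and $A_j=Y_j$ for hard parts. In both cases, $A_j$ meets $O_j$.

To postpone the choice of a center in $A_j$, introduce a *placeholder* $z_j$. Declare $I\subseteq X\cup\{z_1,\dots,z_m\}$ independent if each $z_j\in I$ can be replaced by a point of $A_j$ so that the resulting $|I|$ points are distinct and independent in $\mathcal M$. This defines a matroid $\mathcal M^+$, by the following theorem of Perfect (1969): if one side of a bipartite graph carries a matroid, then the subsets of the other side that can be matched onto independent sets form a matroid. Matroid intersection tests independence in $\mathcal M^+$ in polynomial time.

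For the rest of this section, independence refers to $\mathcal M^+$. The definition gives the following property.

(P) If $I+y$ is independent, $y\in A_j\setminus I$, and $z_j\notin I$, then $I+z_j$ is independent.

Let $u$ be hard, and let $D$ be an independent set disjoint from $Y_u+z_u$. An *upgrade of $u$ relative to $D$* is a cover of $Y_u$ that costs at most $1.9s_u$ and has at most $\kappa_u$ centers, which together with $D$ are independent.

**Lemma 7.** *In time $2^{O(k)}n^{O(1)}$ we can either find an upgrade or report failure. Failure does not occur if $D\cup O_u$ is independent.*

*Proof.* Try each $c\in Y_u$ with $D+c$ independent and each $r\in\{\eta,2\eta,\dots,N\eta\}$. Run Algorithm 1 with accuracy $1/8$ on $Y_u\setminus B(c,r)$, if this set is nonempty. Use the matroid consisting of the sets $I$ with $|I|\le\kappa_u-1$ and $I\cup(D+c)$ independent. Add $B(c,r)$, and accept if the result is an upgrade.

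Suppose $D\cup O_u$ is independent, and consider the choice of a largest reference ball centered in $Y_u$. By Observation 1, the other reference balls centered in $Y_u$ form a feasible solution of the remaining instance. By Observation 3, the total cost is at most $\rho_u+\frac{17}8(s_u-\rho_u)\le1.9s_u$. □

**Algorithm 3: Greedy upgrades**

For each partition from Lemma 6, each guess, and each sequence $\sigma$ of distinct hard parts, do the following. Output the cheapest recorded cover.

1. Set $T_j=\{z_j\}$ for all $j$. Skip this run if $\bigcup_jT_j$ is dependent.
2. For each $u$ in $\sigma$, seek an upgrade relative to $\bigcup_{j\ne u}T_j$ using Lemma 7. On success, replace $T_u$ by the centers of the upgrade.
3. Replace the remaining placeholders $z_j$ by points $y_j\in A_j$, preserving independence. Record the balls of the upgrades together with the balls $B(y_j,\mathrm{ecc}_{Y_j}(y_j))$.

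The set $\bigcup_jT_j$ stays independent, so every recorded solution is a cover, even for wrong guesses. We analyze the correct partition and guess.

**Lemma 8.** *Suppose $\sigma$ is in order of nonincreasing $s_j$, and let $U$ be the set of upgraded parts. Then*
$$\sum_{j\in\sigma}s_j\le\sum_{u\in U}(\kappa_u+1)s_u.$$

*Proof.* We maintain a set $\Lambda$ of unprocessed parts of $\sigma$ such that
$$H=\bigcup_{j\in\Lambda}O_j\ \cup\ \bigcup_{j\notin\Lambda}T_j$$
is independent. Initially $\Lambda$ contains all of $\sigma$. Then $H$ arises from the reference centers by deletions and applications of (P), so it is independent.

Suppose $u\in\Lambda$ when it is processed. For every other $j\in\Lambda$, delete all but one point of $O_j$ from $H$ and apply (P). This shows that $O_u\cup\bigcup_{j\ne u}T_j$ is independent, so the upgrade succeeds. A failed attempt therefore concerns a part outside $\Lambda$ and changes nothing.

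After any successful upgrade of a part $u$, remove $u$ from $\Lambda$ if it is present. Let $\nu(S)=|S|-\mathrm{rank}(S)$. The updated set $H$ has $\nu(H)\le\kappa_u$, because $H\setminus T_u$ is independent.

While $H$ is dependent, take a circuit in it. Since $\bigcup_jT_j$ is independent, the circuit meets $O_j$ for some $j\in\Lambda$. Discard $j$ from $\Lambda$, which replaces $H$ by $(H\setminus O_j)+z_j$. We claim that $\nu(H)$ decreases.

* Suppose $H\setminus O_j$ does not span $z_j$. Deleting $O_j$ lowers $\nu$, because $O_j$ meets a circuit. Adding $z_j$ does not raise it.
* Suppose $H\setminus O_j$ spans $z_j$. By (P), applied to a basis of $H\setminus O_j$, it spans all of $A_j=Y_j$, including $O_j$. Deleting $O_j$ then lowers $\nu$ by $\kappa_j\ge2$. Adding $z_j$ raises it by one.

Independence is thus restored after at most $\kappa_u$ discards. Each discarded part $j$ comes after $u$ in $\sigma$, so $s_j\le s_u$. Every part of $\sigma$ is eventually upgraded or discarded, and the inequality follows. □

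**Theorem 3.** *MatSoR has a deterministic $\big(2-\frac1{60\sqrt k}\big)$-approximation with running time $2^{O(k^3\log k)}n^{O(1)}$.*

*Proof.* The running time follows from Lemmas 6 and 7. Let $S_e$ and $S_h$ be the sums of $s_j$ over the easy and the hard parts. Let $W$ be the largest value of $\sum_{u\in U}s_u$ over all sequences $\sigma$.

By Lemma 8, a sequence consisting of one hard part upgrades it, so $s_j\le W$ for every hard $j$. At most $\sqrt k$ parts have $\kappa_j>\sqrt k$, so the hard ones among them contribute at most $\sqrt k\,W$ to $S_h$. Lemma 8, applied to the sorted sequence of all other hard parts, bounds their contribution by $(\sqrt k+1)W$. Hence $S_h\le3\sqrt k\,W$.

By Lemma 6(i), a hard part that is not upgraded costs at most $2s_j$. The run attaining $W$ therefore costs at most
$$1.8S_e+2S_h-0.1W\le\Big(2-\frac1{30\sqrt k}\Big)(S_e+S_h).$$
By (1), $S_e+S_h\le(1+\frac1{120k})\mathrm{OPT}$. The ratio is at most $2-\frac1{30\sqrt k}+\frac1{60k}\le2-\frac1{60\sqrt k}$. □

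## Hardness of Matroid Sum of Radii

Both lower bounds use the same metric. Take integers $m,\ell\ge2$, put $k=m(\ell+1)$, and let $q>k$. A *label* is a pair $(i,a)\in[m]\times[q]$. Each label owns one *hub* and $\ell$ *leaves*, so there are $n=qk$ points. *Block* $i$ consists of the points with labels $(i,\cdot)$.

Within a block, a hub is at distance 1 from every other point except its own leaves. All other distances within a block are 2. Points of different blocks are at distance $2m$. These distances satisfy the triangle inequality.

The matroid is the direct sum of the matroid allowing one hub per block and a matroid of rank $m\ell$ on the leaves, specified below. A set *selects* a label if it contains all leaves of that label.

**Lemma 9.** *If an independent set selects a label in every block, then $\mathrm{OPT}\le m$. A cover whose centers select labels in exactly $b$ blocks costs at least $2m-b$.*

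*Proof.* For the first claim, take one selected label in each block. Place a unit ball at its hub and balls of radius zero at its leaves.

For the second, we may assume that all radii are below $2m$, so each block is covered by its own balls. A block has more than $k$ points, so it needs a ball of radius at least 1. If the block costs less than 2, then this ball has radius below 2, and its other balls contain only their centers. The large ball cannot be centered at a leaf, since the other $q\ell-1>k$ leaves would all be centers. So it is centered at a hub, and the leaves of that hub must be centers. Thus every block costs at least 1, and a block with no selected label costs at least 2. □

We next hide a set of labels in a submodular function. This way of proving query bounds follows Nemhauser and Wolsey (1978) and Svitkina and Fleischer (2011). Here the function must be integer-valued with increments $O(m)$, so that the rank is $O(m^2)$.

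Fix $2\le t\le m$ and $\ell=2m$. Define
$$\gamma(j)=\max(0,j-t+2),\qquad g(j)=\sum_{i=0}^{j-1}\gamma(i).$$
The function $\gamma$ is convex and nondecreasing, and $\gamma(j)\le j$. Also $g(j)=0$ for $j<t$, and $g(t)=1$. For sets of labels $P$ and $S$, let
$$\varphi_P(S)=\ell|S|-g(|S|)+g(|S\cap P|).$$
Set $\psi_P(S)=\min(m\ell,\varphi_P(S))$ if $|S|\le2m$, and $\psi_P(S)=m\ell$ otherwise.

**Lemma 10.** *For every $P$, the function $\psi_P$ is nondecreasing and submodular.*

*Proof.* Put $a=|S\cap P|$ and $b=|S\setminus P|$. Adding a label $e\notin S$ increases $\varphi_P$ by
$$\Delta_e(S)=\begin{cases}\ell-\gamma(a+b),&e\notin P,\\ \ell-\big(\gamma(a+b)-\gamma(a)\big),&e\in P.\end{cases}$$
Both expressions are nonincreasing in $a$ and $b$, since $\gamma$ is convex and nondecreasing. Both are nonnegative when $|S|<2m$. Thus $\psi_P$ is nondecreasing.

If $|S|=2m$, then $\varphi_P(S)\ge4m^2-2m^2=m\ell$. Consequently, if $\psi_P(S)<m\ell$, then $|S|<2m$, and adding $e$ increases $\psi_P$ by $\min(m\ell-\psi_P(S),\Delta_e(S))$. If $\psi_P(S)=m\ell$, the increase is zero. The increase is therefore nonincreasing as $S$ grows. □

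Edmonds (1970) showed that if $F$ is integer-valued, nondecreasing, and submodular with $F(\emptyset)=0$, then the sets $I$ with $|I'|\le F(I')$ for all $I'\subseteq I$ form a matroid. On the leaves, let $F(I)$ be the value of $\psi_P$ on the set of labels occurring in $I$. By Lemma 10, $F$ has these properties. Adding the hubs gives a matroid $\mathcal M_P$ of rank at most $k$.

**Observation 4.**

1. *If $P$ has one label per block, then the leaves of $P$ are independent in $\mathcal M_P$. Hence $\mathcal M_P$ has rank $k$ and $\mathrm{OPT}\le m$.*
2. *No independent set of $\mathcal M_\emptyset$ selects $t$ labels.*
3. *If fewer than $t$ labels of $P$ occur in $I$, then $I$ is independent in $\mathcal M_P$ exactly when it is independent in $\mathcal M_\emptyset$.*

*Proof.* In the first case, $\psi_P(S)=\ell|S|$ for all $S\subseteq P$, and Lemma 9 applies. For the second, $\psi_\emptyset(S)\le\ell t-1$ when $|S|=t$. For the third, $\psi_P(S)=\psi_\emptyset(S)$ whenever $|S\cap P|<t$. □

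**Theorem 4.** *Let $h(k)\to\infty$. For every function $f$ and constant $c$, no randomized algorithm making at most $f(k)n^c$ independence queries approximates MatSoR within $2-h(k)/\sqrt k$ with probability at least $2/3$. In particular, no constant ratio below 2 is achievable.*

*Proof.* Choose an integer $t\ge2$ with $t>c$. Choose $m\ge t$ such that $h(k)\ge2t$ for $k=2m^2+m$. Since $\sqrt k\le2m$, the claimed ratio is at most $2-t/m$. Form $P$ by picking one uniformly random label from each block, independently. By Observation 4(1), a successful run on $\mathcal M_P$ outputs a cover of cost at most $2m-t$.

Fix the algorithm's random bits. Simulate it with answers from $\mathcal M_\emptyset$, allowing at most $Q=f(k)n^c$ queries. Its queries and its output center set form at most $Q+1$ sets, none of which depends on $P$. Sets with more than $k$ points are dependent in both matroids. Each other set involves at most $k$ labels, so $t$ of them lie in $P$ with probability at most $\binom ktq^{-t}\le(k/q)^t$.

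Suppose none of these events occurs. By Observation 4(3), the run on $\mathcal M_P$ is identical to the simulation, and any feasible output also has independent centers in $\mathcal M_\emptyset$. By Observation 4(2) and Lemma 9, this output costs at least $2m-t+1$, so the run fails.

The success probability is therefore at most $(f(k)(qk)^c+1)(k/q)^t$, which tends to zero as $q\to\infty$. For the last assertion, take $h(k)=\varepsilon\sqrt k$. □

The threshold 2 persists when nothing is hidden. We use the paving matroids that underlie the hardness of matroid parity (Lovász 1981; Jensen and Korte 1982), together with a theorem of Lin (2021): unless FPT = W[1], for each fixed $\varepsilon>0$, no algorithm that is fpt in $m$ distinguishes graphs with an $m$-clique from graphs whose cliques all have size less than $\varepsilon m$.

**Theorem 5.** *Unless FPT = W[1], MatSoR has no deterministic fpt $(2-\varepsilon)$-approximation for any fixed $\varepsilon>0$. This holds even for direct sums of explicitly listed matroids of rank at most 4.*

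*Proof.* Given a graph and $m\ge2$, set $\ell=2(m-1)$. Add isolated vertices so that the vertex set is $[q]$ with $q>k$. Each label in block $i$ reserves a separate pair of its leaves for each block $j\ne i$.

For each pair of blocks $\{i,j\}$, consider the leaves that they reserve for each other. Declare all sets of at most four such leaves independent, except the union of the pairs of $(i,a)$ and $(j,b)$ whenever $ab$ is not an edge, including when $a=b$. Two excluded sets share at most two elements, so a three-element set has at most one dependent extension of size four. This gives the exchange axiom, and the matroid has rank 4. The direct sum over all pairs of blocks has rank $4\binom m2=m\ell$.

Labels from distinct blocks can now be selected by an independent set exactly when their vertices are pairwise adjacent. By Lemma 9, an $m$-clique gives $\mathrm{OPT}\le m$. If all cliques have size less than $\varepsilon m$, then $\mathrm{OPT}>(2-\varepsilon)m$. A $(2-\varepsilon)$-approximation would distinguish the two cases. □

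## Conclusion

The optimal fpt ratio for MatSoR in the oracle model is $2-\Theta(1/\sqrt k)$. Linear matroids, including fairness quotas, instead admit an approximation scheme, which reaches ratio $7/4+\varepsilon$ with quadratic dependence on $n$.

Two questions remain. We do not know whether the ratio of Theorem 3 is attainable in time $k^{O(k)}n^{O(1)}$. We also do not know the best ratios for SoR and FairSoR in time $f(k)n^2$.
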